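# Characterizing the spectrum of the NTK on arbitrary data via $k$-median clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the spectrum of the infinite width Neural Tangent Kernel (NTK) of a deep ReLU network on an arbitrary data set or distribution. For every $k$, the fraction of the trace lying beyond the $k$ largest eigenvalues is at most twice the optimal $k$-median cost of the data, and at least this cost divided by $C\sqrt{\log 2k}$. At depth $L$ the cost is measured in the metric $\min\{1,L\|x-y\|\}$. The constant $C$ does not depend on the data, the input dimension, the sample size or the depth. The factor $\sqrt{\log 2k}$ is optimal, and at fixed depth it can be replaced by the square root of the doubling dimension of the data. We prove corresponding results for residual networks, for convolutional networks without pooling, and for every piecewise smooth activation that is not smooth. These give the eigenvalue decay exponent of every distribution and, for deep ReLU networks, two-sided learning curves at every sample size.

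## 1 Introduction

A theory of deep learning has to explain how the structure of the data affects what a network learns. For very wide networks this question has a precise form. Their training is governed by the Neural Tangent Kernel (Jacot et al., 2018), and the eigenvalues of this kernel on the data control both the speed of gradient descent and the learning curve.

The NTK is explicit, but its eigenvalues depend on the data distribution. Sharp results assume a uniform distribution, a density, or a high-dimensional random model. Real data may instead be clustered, unevenly sampled, and of different dimensions at different scales. Work on scaling laws suggests that nearest neighbor distances and intrinsic dimension are what matter (Spigler et al., 2020; Bahri et al., 2024), on the basis of experiments and of calculations in regular models.

Murray, Jin, Bowman and Montúfar (2023) approached general data by expanding the NTK as a power series in the inner product. They bounded its effective rank, and they bounded its smallest eigenvalue from above for arbitrary points on the sphere. The latter bound needs coefficients that decay faster than those of ReLU, deteriorates with the rank of the data, and has no matching lower bound.

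We show that the power series leads to a two-sided description of the whole spectrum for all data. Normalize the ReLU NTK with $L\ge2$ hidden layers to have trace one. Then for every distribution $\nu$ on a sphere of any dimension and every $k\geq 1$,

$$
\frac{Q_k}{C\sqrt{\log 2k}}\;\le\;\sum_{j>k}\lambda_j\;\le\;2Q_k,
\qquad
Q_k=\inf_{|S|\le k}\int\min\{1,L\operatorname{dist}(x,S)\}\,d\nu(x).
$$

### 1.1 Contributions

In Theorem 3.1 we show that a power series kernel whose coefficients decay at most polynomially dominates a diagonal matrix of nearest neighbor distances. Combined with a rounding argument, this has the following consequences.

- In Theorem 4.2, our main result, we prove the inequality above and its refinement in terms of intrinsic dimension.
- In Theorems 4.4 and 4.5 we treat other activations, and residual and convolutional layers. Such layers and the role of depth are the two directions left open by Murray et al. (2023).
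- In Proposition 4.6 we show that the factor $\sqrt{\log k}$ cannot be improved. We also show that, among piecewise smooth activations, a dimension-free law of this kind requires a discontinuous derivative.
- In Corollaries 4.7 and 4.8 we deduce decay exponents, bounds on individual eigenvalues, and learning curves for arbitrary distributions.

### 1.2 Related work

**Analysis of the NTK spectrum:** for uniform data, decay rates are known for deep ReLU networks (Bietti & Bach, 2021), other activations (Murray et al., 2023; Holzmüller & Schölpple, 2025), and residual and convolutional networks (Belfer et al., 2024; Cagnetta et al., 2023). Velikanov & Yarotsky (2021) and Li et al. (2023) treat densities in fixed dimension. Wortsman & Loureiro (2025) and Paquette et al. (2026) treat polynomial nonlinearities on anisotropic Gaussian data. For arbitrary data, Karhadkar et al. (2024) bound the smallest eigenvalue at finite width. Takhanov (2026) bounds eigenvalues from above through covering numbers and widths of the support. To our knowledge, no dimension-free two-sided estimate valid for every distribution and every index was known.

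**Singular measures in fixed dimension:** for Sobolev spaces on $\mathbb R^d$, approximation orders under general measures have been expressed through $L^q$-spectra (Kesseböhmer & Niemann, 2021; Kesseböhmer & Wiegmann, 2023). These spectra also determine quantization dimensions (Kesseböhmer et al., 2022). Lifshits et al. (2006) prove related entropy estimates for Gaussian fields. The exponent formula in Corollary 4.7 is the NTK counterpart of these asymptotic results, which keep $d$ fixed.

**Separation and clustering:** lower bounds in terms of separation are classical for distance matrices (Ball, 1992) and for conditional variances of Gaussian fields (Pitt, 1978). Oymak & Soltanolkotabi (2020) bound the smallest NTK eigenvalue using neurons that single out one point. High Gaussian thresholds are used to separate points by Karger et al. (1998). That a good clustering gives a good low-rank approximation is well known (see, e.g., Zhang et al., 2008), and our contribution is the converse. Its combinatorial step adapts the $k$-median rounding of Charikar et al. (2002).

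## 2 Preliminaries

Inputs are unit vectors in $\mathbb R^d$, $d\ge2$, unless stated otherwise. For a set $S=\{x_1,\dots,x_N\}$ of $N\geq2$ distinct points, $K_S$ is the matrix $(K(x_i,x_j))_{ij}$ and

$$\delta_i=\min_{j\ne i}\|x_i-x_j\|.$$

We write $A\succeq B$ if $A-B$ is positive semidefinite, and $\odot$ for the entrywise product. If $D$ is diagonal and all diagonal entries of $B$ equal $b$, the Schur product theorem gives

$$A\succeq D,\quad B\succeq0\quad\Longrightarrow\quad A\odot B\succeq bD. \tag{1}$$

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. Their dependence is specified in each statement.

### 2.1 Hermite expansion

Let $Z$ be a standard Gaussian variable with density $\gamma$, and let $h_p$ be the orthonormal Hermite polynomials. Put $\mu_p(f)=\mathbb E[f(Z)h_p(Z)]$ and $\hat f(\rho)=\sum_p\mu_p(f)^2\rho^p$. For a standard Gaussian vector $g$ and unit vectors $x,y$ (Daniely et al., 2016),

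$$\mathbb E[f(\langle g,x\rangle)f(\langle g,y\rangle)]=\hat f(\langle x,y\rangle). \tag{2}$$

Suppose $f$ is piecewise $C^1$ with finitely many jumps $J_j$ at points $z_j$, and that $f$ and its pointwise derivative $f'$ are polynomially bounded. Since $(\gamma h_{p-1})'=-\sqrt p\,\gamma h_p$, integration by parts gives

$$\sqrt p\,\mu_p(f)=\mu_{p-1}(f')+\sum_jJ_j\,\gamma(z_j)h_{p-1}(z_j). \tag{3}$$

The three-term recurrence gives $\mathbb E[Z^2h_n(Z)^2]=2n+1$.

### 2.2 NTK parametrization

We use the unit variance initialization of Murray et al. (2023).

**Assumption 1.** The weight scales $\gamma_w,\sigma_w>0$, the bias scales $\gamma_b,\sigma_b\geq0$ and the activation $\phi$ satisfy $\gamma_w^2+\gamma_b^2=1$ and $\sigma_w^2\,\mathbb E[\phi(Z)^2]+\sigma_b^2=1$.

With $\rho=\langle x,y\rangle$, the infinite width NTK $\Theta$ of a fully connected network with $L$ hidden layers is given by

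$$\Sigma^{(1)}=\gamma_w^2\rho+\gamma_b^2,\qquad \Sigma^{(l+1)}=\sigma_w^2\hat\phi(\Sigma^{(l)})+\sigma_b^2,\qquad \dot\Sigma^{(l+1)}=\sigma_w^2\widehat{\phi'}(\Sigma^{(l)}),$$

$$\Theta=\sum_{h=1}^{L+1}\Sigma^{(h)}\prod_{l=h+1}^{L+1}\dot\Sigma^{(l)}. \tag{4}$$

All these kernels are power series in $\rho$ with nonnegative summable coefficients. For ReLU without biases, $\Sigma^{(l+1)}=\kappa_1(\Sigma^{(l)})$ and $\dot\Sigma^{(l+1)}=\kappa_0(\Sigma^{(l)})$, where

$$\kappa_0(\rho)=\frac12+\frac{\arcsin\rho}{\pi},\qquad\kappa_1(\rho)=\int_{-1}^\rho\kappa_0 .$$

In this case $\Theta(x,x)=L+1$, and we call $K^{(L)}=\Theta/(L+1)$ the *normalized ReLU NTK*.

### 2.3 Spectral tails and clustering costs

Let $\nu$ be a probability measure with compact support $X$. Let $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$ be a continuous kernel, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its integral operator on $L^2(\nu)$. When $\nu$ is uniform on $n$ points, these are the eigenvalues of $K_X/n$, padded with zeros. The *spectral tail* is

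$$T_k=\sum_{j>k}\lambda_j=\min_{\dim V\le k}\int\operatorname{dist}(\Psi(x),V)^2\,d\nu(x), \tag{5}$$

where $V$ ranges over subspaces of the feature space. For a nondecreasing function $\omega$, the *clustering cost* is

$$Q_k(\nu;\omega)=\inf_{S\subset X,\ 1\le|S|\le k}\int\omega(\operatorname{dist}(x,S))\,d\nu(x).$$

We write $Q_k^{(a)}$ when $\omega(r)=r^a$, so $Q_k^{(1)}$ is the usual $k$-median cost. We also put $\omega_L(r)=\min\{1,Lr\}$.

The *doubling dimension* $\operatorname{ddim}X$ is the least $m\ge1$ such that every $A\subset X$ can be covered by at most $2^m$ sets of at most half its diameter. It does not increase on passing to subsets. It is at most $Cd$, and for $|X|\geq2$ it is at most $\log_2|X|$.

## 3 Bounding a power series kernel by a diagonal matrix

A bound on the smallest eigenvalue sees only the closest pair of points. To reach the rest of the spectrum we need a bound in which each point contributes at its own scale. The proofs for this section are in Appendix B.

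**Theorem 3.1.** *Let $K(x,y)=\sum_pc_p\langle x,y\rangle^p$ have nonnegative summable coefficients, with $c_p\ge Ap^{-1-s}$ for all $p\ge p_0$, where $A,s>0$ and $p_0\geq1$. Then every finite set $S$ of at least two unit vectors satisfies*

$$K_S\succeq\frac{1}{C(\operatorname{ddim}S)^{s}}\operatorname{diag}(\delta_i^{2s}),$$

*where $C$ depends only on $A$, $s$ and $p_0$.*

The idea is to compare $K$ with the kernel of an auxiliary layer of neurons $(\langle g,x\rangle-t)_+^q$ with large thresholds $t$. Once $t$ exceeds a multiple of $\sqrt{\operatorname{ddim}S}/\delta_i$, a neuron that is active at $x_i$ is likely to be inactive at every other point. It then contributes only to the diagonal.

Such neurons are exponentially rare, so we weight them by $1/\gamma(t)$ times a power of $t$. By orthonormality of the Hermite polynomials, the weighted kernel still has coefficients $O(p^{-1-s})$.

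**Corollary 3.2.** *If all inner products in $S$ are at least $-1+\eta$, with $\eta\in(0,1]$, then for an absolute constant $C$,*

$$\big(\kappa_0(\langle x_i,x_j\rangle)\big)_{ij}\succeq\frac1C\sqrt{\frac{\eta}{\operatorname{ddim}S}}\;\operatorname{diag}(\delta_i).$$

This bound does not involve the ambient dimension, so it can be applied to the representation of the data in every hidden layer. Accumulating the contributions of the layers gives the dependence on depth.

**Lemma 3.3.** *Let $L\ge2$. Then $1-K^{(L)}(x,y)\le L\|x-y\|$. Moreover, for an absolute constant $C$ and every finite set $S$ of at least two unit vectors,*

$$K^{(L)}_S\succeq\frac{\operatorname{diag}(\omega_L(\delta_i))}{C\sqrt{\min\{\log_2|S|,\ \operatorname{ddim}S\cdot\log_2L\}}}.$$

## 4 Analyzing the spectrum of the NTK via clustering

Proofs not given in this section are in Appendix C. Throughout, $m=\operatorname{ddim}X$ is the doubling dimension of the support of $\nu$.

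### 4.1 Analysis of deep ReLU networks

A diagonal lower bound lets us replace any $k$-dimensional subspace in (5) by $k$ data points.

**Lemma 4.1.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, vanish exactly at $0$, and satisfy $\omega(2r)\le D\omega(r)$. Suppose that $K_S\succeq\varepsilon\operatorname{diag}(\omega(\delta_i))$ for all $S\subset X$ with $2\le|S|\le2k$, where $\varepsilon>0$. Then*

$$T_k\ge\frac{\varepsilon}{4D}\,Q_k(\nu;\omega).$$

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every dimension $d$, every probability measure $\nu$ on $\mathbb S^{d-1}$, every $L\ge2$ and every $k\ge1$, the normalized ReLU NTK satisfies*

$$\frac{Q_k(\nu;\omega_L)}{C\sqrt{\Lambda_k}}\;\le\;\sum_{j>k}\lambda_j\;\le\;2\,Q_k(\nu;\omega_L),\qquad\Lambda_k=\min\{\log_22k,\ m\log_2L\}.$$

*Proof.* The lower bound follows from Lemmas 3.3 and 4.1 with $D=2$. For the upper bound, let $V$ be the span of the features of $k$ centers. If $z$ is the center nearest to $x$, then Lemma 3.3 gives

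$$\operatorname{dist}(\Psi(x),V)^2\le1-K^{(L)}(x,z)^2\le2\,\omega_L(\|x-z\|). \tag{6}$$

Integrate and apply (5). ∎

The restriction to the sphere is harmless here. By homogeneity, a distribution $\nu$ on $\mathbb R^d$ with finite second moment has the same spectrum as the radial projection of $\|x\|^2d\nu(x)$.

The index $k$ is the same on both sides, so the theorem covers a Gram matrix from top to bottom. At $k=1$ it estimates the part of the trace outside the leading outlier. At $k=n-1$, for $n$ points with minimal distance $\delta$, it gives

$$\frac{L\min\{1,L\delta\}}{C\sqrt{\log 2n}}\le\lambda_{\min}(\Theta_X)\le CL\min\{1,L\delta\}.$$

By (6), the $k$ optimal medians are also Nyström landmarks whose trace error is within a factor $C\sqrt{\Lambda_k}$ of the best rank $k$ approximation. For general positive semidefinite matrices, the best guarantee with $k$ landmarks is a factor $k+1$ (Deshpande et al., 2006).

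**Observation 4.3.** *Up to the factor $C\sqrt{\Lambda_k}$, depth affects the spectral tails only by setting a resolution. Distances are measured in units of $1/L$, and all distances beyond one unit count equally.*

For example, if balls of radius $r\le1$ centered in $X$ have mass $\asymp r^D$, then $Q_k(\nu;\omega_L)\asymp\min\{1,Lk^{-1/D}\}$. This cost begins to decay at $k\asymp L^D$.

### 4.2 Analysis of other activations and architectures

Call a continuous nonconstant activation *piecewise smooth* if $\mathbb R$ is a finite union of closed intervals on each of which it is $C^\infty$ with polynomially bounded derivatives. Its *order* $q$ is the least integer for which $\phi^{(q)}$ has a jump, with $q=\infty$ if there is none. ReLU, leaky ReLU, SELU, ReLU6 and hard Tanh have order one. ELU, softsign and squared ReLU have order two.

**Theorem 4.4.** *Suppose Assumption 1 holds with $\gamma_b>0$, and let $\phi$ be piecewise smooth of order $q<\infty$. Put $N=\binom{d+q-1}{q-1}$. For every $L\ge1$, every probability measure $\nu$ on $\mathbb S^{d-1}$ and every $k\geq1$, the NTK satisfies*

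$$T_k\ge\frac{Q_k^{(2q-1)}}{C\min\{\log_22k,\,m\}^{\,q-1/2}},\qquad T_{Nk}\le C\,Q_k^{(2q-1)}.$$

*The constant depends only on $\phi$, $L$ and the hyperparameters.*

For $q=1$ we have $N=1$. Thus every activation of order one obeys the dimension-free $k$-median law.

For other architectures, let an input consist of $J$ blocks, or patches, each a unit vector. In the spirit of Daniely et al. (2016), we describe a ReLU network by pairs $(\Sigma,\Theta)$. Block $j$ provides the pair $(\Sigma_j,\Sigma_j)$, where $\Sigma_j$ is $\Sigma^{(1)}$ evaluated on that block and $\gamma_b>0$. Further pairs are built by two operations:

1. a convex combination, with positive weights, of earlier pairs and possibly the bias pair $(1,1)$;
2. a ReLU layer, $(\Sigma,\Theta)\mapsto\big(\kappa_1(\Sigma),\ \kappa_1(\Sigma)+\kappa_0(\Sigma)\Theta\big)$.

The NTK is the second component of the last pair, and pairs that do not contribute to it are discarded. The first operation represents skip connections, convolution windows and the linear readout. These are the variance-normalized recursions for residual networks and for convolutional networks without pooling (Arora et al., 2019). The *receptive field* of a pair is the set of blocks on which it depends.

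**Theorem 4.5.** *Suppose every block lies in the receptive field of some ReLU layer. Let $R_1,\dots,R_W$ be the distinct maximal receptive fields of ReLU layers. For any input distribution $\nu$, let $\nu_w$ be its marginal on $R_w$, and let $m_w$ be the doubling dimension of the support of $\nu_w$. Then for every $k\geq1$,*

$$T_k\ge\frac1C\sum_{w=1}^W\frac{Q_k^{(1)}(\nu_w)}{\sqrt{\min\{\log_22k,\,m_w\}}},\qquad T_{Wk}\le C\sum_{w=1}^WQ_k^{(1)}(\nu_w).$$

*The constant depends only on the operations and hyperparameters, and not on the dimensions of the blocks.*

Fully connected residual networks have $W=1$ and so obey the same law as plain networks. A convolutional network with small receptive fields sees only the clustering cost of the corresponding patches.

### 4.3 Optimality of the bounds

Call two lists of points *$\epsilon$-similar* if corresponding pairwise distances agree within a factor $1\pm\epsilon$. We give each list its uniform distribution. Their clustering costs then agree up to constants.

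**Proposition 4.6.** *Fix $\epsilon\in(0,1/2]$. The following hold for all large $k$, with constants depending only on $\epsilon$ and the network.*

1. *For $K^{(L)}$ with $L\geq2$, there are $\epsilon$-similar sets $X,X'$ of $2k$ points, both with $Q_k\asymp1$, such that*
$$T_k(X)\asymp1,\qquad T_k(X')\asymp\frac1{\sqrt{\log k}},\qquad\lambda_2(X)\lesssim\frac1k,\qquad\lambda_2(X')\gtrsim\frac1{\log k}.$$
2. *Under Assumption 1, for a piecewise smooth activation of order $2\le q\le\infty$, there are $\epsilon$-similar sets $X,X'$ of $2k$ points with $T_k(X)\lesssim k^{-3}$ and $T_k(X')\gtrsim k^{-2}$.*

Part 1 shows that, at fixed depth, both sides of Theorem 4.2 are attained. No other quantity that is stable under small relative changes of the distances can reduce the gap. It also explains why the theorem concerns tails: in high dimension, no such quantity determines individual eigenvalues.

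Part 2 rules out a dimension-free law for continuously differentiable activations, including Tanh and GELU, even with polylogarithmic losses.

### 4.4 Individual eigenvalues and learning curves

For a measure of infinite support, the upper quantization dimension of order $a$ is

$$D_a(\nu)=\limsup_{k\to\infty}\frac{a\log k}{\log(1/Q_k^{(a)})}.$$

For multifractal measures it generally depends on $a$ and differs from the Hausdorff dimension (Graf & Luschgy, 2000).

**Corollary 4.7.** *Consider Theorem 4.4 with $a=2q-1$, or Theorem 4.2 with fixed $L$ and $a=1$.*

1. *Every $\nu$ of infinite support satisfies $\displaystyle\liminf_{k\to\infty}\frac{\log(1/\lambda_k)}{\log k}=1+\frac a{D_a(\nu)}$, where $a/0=\infty$.*
2. *For $D>0$, we have $\lambda_k\asymp k^{-1-a/D}$ if and only if $Q_k^{(a)}\asymp k^{-a/D}$.*
3. *If $a=1$ and $Q=Q_k^{(1)}>0$, then, with $C$ depending only on the network and $m$,*
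$$\lambda_{k+1}\ge\frac{Q}{Ck\log(8/Q)},\qquad\lambda_{2k}\le\frac{CQ}k.$$

Finally, let the target be a centered Gaussian process with covariance $K^{(L)}$. NTK regression is then the Bayes predictor, and its mean squared error at $x$ is the posterior variance $v_n(x)$.

**Corollary 4.8.** *In the setting of Theorem 4.2 the following hold with an absolute constant $C$.*

1. *For noiseless labels at $x_1,\dots,x_n\in X$, every $x\in X$ satisfies*
$$\frac{\omega_L(r)}{C\sqrt{\Lambda_n}}\le v_n(x)\le2\,\omega_L(r),\qquad r=\min_i\|x-x_i\|.$$
2. *For labels with independent standard Gaussian noise, and $x,x_1,\dots,x_n$ drawn independently from $\nu$,*
$$\frac{F_n}{C\sqrt{\Lambda_n}}\le\mathbb E\,v_n(x)\le4F_n,\qquad F_n=\min_{k\ge1}\Big(\frac kn+Q_k(\nu;\omega_L)\Big).$$

For targets drawn from the kernel's own prior, part 1 establishes on every distribution the link between learning curves and nearest neighbor distances proposed by Spigler et al. (2020).

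## 5 Conclusion

The spectral tails of the deep ReLU NTK equal the $k$-median costs of the data up to an optimal factor, for all data, dimensions and depths. Depth sets the resolution of the metric, the activation sets the power of the distance, and convolution selects the coordinates being clustered. We have not treated finite width or pooling layers, and we do not claim that the factor $\log_2L$ in $\Lambda_k$ is necessary. For smooth activations, Proposition 4.6 shows that a dimension-free description must use more than approximate distances.

# Appendix

- Appendix A collects two facts about the doubling dimension.
- Appendix B proves the results of Section 3.
- Appendix C proves the results of Section 4.

## A Background material

If $\operatorname{ddim}X=m$, iterating the definition covers any $A\subset X$ by at most $2^{mj}$ sets of diameter at most $2^{-j}\operatorname{diam}A$. Taking $j=\lceil\log_22D\rceil$ shows that, for any map $\Phi$ on $X$ and any $b>0$,

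$$b\|x-y\|\le\|\Phi x-\Phi y\|\le bD\|x-y\|\ \text{ for all }x,y\quad\Longrightarrow\quad\operatorname{ddim}\Phi(X)\le m\lceil\log_22D\rceil. \tag{7}$$

**Lemma A.1.** *Let $S$ be a finite set of at least two unit vectors and let $m=\operatorname{ddim}S$. Fix $x_i\in S$, and let $g^\perp$ be the component of a standard Gaussian vector orthogonal to $x_i$. For an absolute constant $C_0\ge1$, the variable*

$$M_i=\max_{j\ne i}\frac{|\langle g^\perp,x_j-x_i\rangle|}{\|x_j-x_i\|^2}$$

*satisfies $\mathbb EM_i\le C_0\sqrt m/\delta_i$.*

*Proof.* The points of $S$ within distance $r$ of $x_i$ can be covered by $2^{mj}$ sets of diameter at most $2^{1-j}r$. Dudley's entropy bound (Vershynin, 2018, §8.1) therefore gives

$$\mathbb E\max_{y\in S,\ \|y-x_i\|\le r}|\langle g^\perp,y-x_i\rangle|\le C\sum_{j\ge1}2^{-j}r\sqrt{mj}\le Cr\sqrt m.$$

The points at distance in $[2^l\delta_i,2^{l+1}\delta_i)$ from $x_i$ thus contribute at most $C\sqrt m/(2^l\delta_i)$ to $\mathbb EM_i$. Sum over $l\ge0$. ∎

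## B Bounding a power series kernel by a diagonal matrix

### B.1 Proof of Theorem 3.1

Let $m=\operatorname{ddim}S$, $q=\lceil s\rceil$ and $f_t(z)=(z-t)_+^q/q!$. Define

$$B(x,y)=\int_1^\infty\mathbb E\big[f_t(\langle g,x\rangle)f_t(\langle g,y\rangle)\big]\,\frac{t^{2(q-s)}}{\gamma(t)}\,dt .$$

*Step 1: the coefficients of $B$.* By (2), $B=\sum_pb_p\rho^p$ with

$$b_p=\int_1^\infty\mu_p(f_t)^2\,\frac{t^{2(q-s)}}{\gamma(t)}\,dt.$$

We claim that $b_p\le C(p+1)^{-1-s}$. This also justifies exchanging the sum and the integral.

For $p\le q$ and $t\ge1$, identity (3) and the bound $\gamma(t+u)\le\gamma(t)e^{-u}$ for $u\geq0$ give

$$0\le\mu_p(f_t)=\frac{\mathbb E(Z-t)_+^{q-p}}{\sqrt{p!}\,(q-p)!}\le\gamma(t),$$

where $(z-t)_+^0$ is the indicator of $z>t$. Hence $b_p\le C$.

For $p>q$, put $n=p-q-1$. Applying (3) $q+1$ times gives $\mu_p(f_t)=\sqrt{n!/p!}\;\gamma(t)h_n(t)$. The function $h_n^2\gamma$ is a probability density with second moment $2n+1$, and $0\le q-s<1$. By Jensen's inequality,

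$$b_p\le\frac{n!}{p!}\int_{\mathbb R}|t|^{2(q-s)}h_n(t)^2\gamma(t)\,dt\le\frac{n!}{p!}(2n+1)^{q-s}\le Cp^{-1-s}.$$

*Step 2: isolating a point.* Let $t_i=8C_0\sqrt m/\delta_i$, so that $t_i\ge4$ and $t_i\delta_i\ge8$. For $t\ge t_i$, put $Z_i=\langle g,x_i\rangle$ and consider the event

$$E_{i,t}=\{t+1/t\le Z_i\le t+2/t\}\cap\{M_i\le t/4\}.$$

The two events on the right are independent. The second has probability at least $1/2$ by Lemma A.1 and Markov's inequality. Hence

$$\mathbb P(E_{i,t})\ge\frac{\gamma(t+2/t)}{2t}\ge\frac{e^{-4}\gamma(t)}{2t}.$$

On $E_{i,t}$ we have $f_t(Z_i)\ge t^{-q}/q!$. For $j\ne i$ and $r=\|x_j-x_i\|\ge\delta_i$, we also have

$$\langle g,x_j\rangle=Z_i\Big(1-\frac{r^2}2\Big)+\langle g^\perp,x_j-x_i\rangle\le t+\frac2t-\frac{tr^2}{2}+\frac{tr^2}4\le t.$$

So on $E_{i,t}$ the neuron is active at $x_i$ and at no other point of $S$. In particular, for fixed $t$, these events are disjoint for distinct $i$.

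*Step 3: the diagonal bound.* For any vector $w$, restricting the expectation to these events gives

$$w^\top B_Sw=\int_1^\infty\mathbb E\Big(\sum_iw_if_t(Z_i)\Big)^2\,\frac{t^{2(q-s)}}{\gamma(t)}\,dt\ \ge\ \sum_iw_i^2\int_{t_i}^\infty\frac{e^{-4}}{2\,q!^2}\,t^{-2s-1}\,dt.$$

Thus $B_S\succeq C^{-1}m^{-s}\operatorname{diag}(\delta_i^{2s})$.

By Step 1, $c_{p+p_0}\ge b_p/C$ for all $p\ge0$. If $G$ is the Gram matrix of $S$, it follows that $K_S\succeq C^{-1}G^{\odot p_0}\odot B_S$. Now apply (1). ∎

### B.2 Proof of Corollary 3.2

The sets $S$ and $-S$ are disjoint, and their union has doubling dimension at most $\operatorname{ddim}S+1$. Since $\|x_i+x_j\|\ge\sqrt{2\eta}$ and $\delta_i\le2$, the nearest neighbor distance of $\pm x_i$ in the union is at least $\delta_i\sqrt{\eta/2}$.

Apply Theorem 3.1 to $\sum_{p\ge1}p^{-3/2}\rho^p$ on $S\cup(-S)$, and test against the vector $(w,-w)$. The even powers cancel, leaving

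$$4\sum_{p\text{ odd}}p^{-3/2}\,w^\top G^{\odot p}w\ \ge\ \frac1C\sqrt{\frac\eta{\operatorname{ddim}S}}\sum_i\delta_iw_i^2 .$$

All coefficients of $\kappa_0$ are nonnegative, and that of $\rho^{p}$ with $p=2j+1$ is $\binom{2j}j/(\pi4^jp)\gtrsim p^{-3/2}$. ∎

### B.3 Proof of Lemma 3.3

*Step 1: distances in the hidden layers.* For $x\ne y$, write $\Sigma^{(l)}(x,y)=\cos\theta_l=1-r_l^2/2$ with $\theta_l\in[0,\pi]$. Then $r_1=r:=\|x-y\|$, $\kappa_0(\Sigma^{(l)})=1-\theta_l/\pi$ and $\theta_l/\pi\le r_l/2$. Since $r_{l+1}^2/2=\int_{\cos\theta_l}^1\kappa_0$,

$$(1-\theta_l/\pi)\,r_l^2\le r_{l+1}^2\le r_l^2.$$

Convexity gives $\kappa_1(\rho)\le(1+\rho)/2$, so $r_2\ge r/\sqrt2$. For $l\ge2$ we have $\Sigma^{(l)}\ge0$ and hence $\theta_l/\pi\le1/2$. Using $(1-u)^{-1/2}\le1+u$ on $[0,1/2]$, we obtain $1/r_{l+1}\le1/r_l+1/2$. Therefore $1/r_l\le\sqrt2/r+L/2$ for $2\le l\le L$, and

$$\frac r{4L}\le\frac{\omega_L(r)}{2L}\le r_l\le r. \tag{8}$$

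*Step 2: the upper bound.* By (4), $K^{(L)}$ is the average over $1\le h\le L+1$ of

$$\cos\theta_h\prod_{l=h}^L(1-\theta_l/\pi).$$

For $u,u'\in[-1,1]$ we have $1-uu'\le(1-u)+(1-u')$. Hence $1-K^{(L)}\le r^2/2+Lr/2\le Lr$, because $r\le2\le L$.

*Step 3: the lower bound.* Let $\Lambda=\min\{\log_2|S|,\ \operatorname{ddim}S\cdot\log_2L\}$. For $2\le l\le L$, the matrix $\Sigma^{(l)}_S$ is the Gram matrix of $|S|$ unit vectors with nonnegative inner products. By (7) and (8), their doubling dimension is at most $C\Lambda$, and their nearest neighbor distances are at least $\omega_L(\delta_i)/(2L)$. Corollary 3.2 gives

$$A_l:=\kappa_0(\Sigma_S^{(l)})\succeq E:=\operatorname{diag}(\varepsilon_i),\qquad\varepsilon_i=\frac{\omega_L(\delta_i)}{CL\sqrt\Lambda}\le\frac1L .$$

Consider the entrywise product of $j\le L$ of the matrices $A_l-E$. It is positive semidefinite, with diagonal entries $(1-\varepsilon_i)^j$. Off the diagonal it agrees with the product of the corresponding $A_l$, whose diagonal entries are one. So the latter product dominates

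$$\operatorname{diag}\big(1-(1-\varepsilon_i)^j\big)\succeq jE/2.$$

By (1), the term of (4) with index $2\le h\le L$ dominates $(L-h+1)E/2$. The other terms are positive semidefinite. Therefore

$$K_S^{(L)}\succeq\frac{L(L-1)}{4(L+1)}E\succeq\frac L{12}E.\qquad∎$$

## C Analyzing the spectrum of the NTK via clustering

### C.1 Proof of Lemma 4.1

Fix a subspace $V$ of dimension at most $k$, and put $v(x)=\operatorname{dist}(\Psi(x),V)^2/\varepsilon$. By (5), it suffices to prove that $Q_k(\nu;\omega)\le4D\int v\,d\nu$.

Let $S\subset X$ have $N$ points, with $2\le N\le2k$. By hypothesis, the vectors $\Psi(x_i)/\sqrt{\varepsilon\,\omega(\delta_i)}$ have a Gram matrix with all eigenvalues at least one. Their squared distances to $V$ sum to at least the sum of these eigenvalues beyond the $k$ largest. Thus

$$\sum_{i=1}^Ny_i\ge N-k,\qquad y_i:=\frac{v(x_i)}{\omega(\delta_i)}. \tag{9}$$

Assume first that $X$ is finite.

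*Step 1: fewer than $2k$ centers.* Scan $X$ in nondecreasing order of $v$. Accept $x$ if $\omega(\|x-z\|)>2v(x)$ for every previously accepted $z$. Let $S=\{x_1,\dots,x_N\}$ be the accepted set. Distinct accepted points satisfy

$$\omega(\|x_i-x_j\|)>2\max\{v(x_i),v(x_j)\}.$$

So $y_i<1/2$ in every subset of $S$ with at least two points. A subset of size $2k$ would contradict (9), and hence $N<2k$.

Every $x\in X$ has a representative $\pi(x)\in S$ with

$$\omega(\|x-\pi(x)\|)\le2v(x),\qquad v(\pi(x))\le v(x),$$

where accepted points represent themselves. If $N\le k$, we are done.

*Step 2: exactly $k$ centers.* Otherwise put $\ell=N-k$, so that $2\ell<N$. Let $\alpha_i=\nu(\pi^{-1}(x_i))\,\omega(\delta_i)$, with $\delta_i$ computed in $S$. Let $I$ index the $2\ell$ smallest $\alpha_i$. Since $0\le y_i\le1/2$ and $\sum_iy_i\ge\ell$,

$$\frac12\sum_{i\in I}\alpha_i\le\sum_i\alpha_iy_i=\int v(\pi(x))\,d\nu\le\int v\,d\nu.$$

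Order the pairs of points in $S$ strictly by distance, breaking ties arbitrarily. Let each point select the least pair containing it. The selected pairs form a forest, because the greatest pair on a cycle would be selected by neither endpoint. Two-color this forest, and choose $I'\subset I$ of size $\ell$ within one color class.

Remove the points indexed by $I'$. This leaves a set $S'$ of $k$ points that contains a nearest neighbor of every removed point. Since $\omega(r+r')\le D(\omega(r)+\omega(r'))$,

$$\int\omega(\operatorname{dist}(x,S'))\,d\nu\le D\Big(2\int v\,d\nu+\sum_{i\in I'}\alpha_i\Big)\le4D\int v\,d\nu .$$

*Step 3: general measures.* Push $\nu$ forward by a nearest point map onto a finite $\eta$-net of $X$, and apply the finite case with the same $V$. The functions $v$ and $\omega(\operatorname{dist}(\cdot,S'))$ are uniformly continuous on $X$, uniformly in $S'\subset X$. Letting $\eta\to0$ completes the proof. ∎

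### C.2 Proof of Theorem 4.4

Put $s=q-1/2$.

**Lemma C.1.** *If $\phi$ is piecewise smooth of order at least $q$, then $\mu_p(\phi')^2\lesssim p^{-1-s}$. If its order is exactly $q$ and $\gamma_b>0$, then the coefficient of $\rho^p$ in $\dot\Sigma^{(2)}$ is $\gtrsim p^{-1-s}$ for all large $p$.*

*Proof.* Let $\psi_\beta(z)=\phi'(\gamma_wz+\beta)$. If $\phi^{(q)}$ jumps at the points $t_j$, then $\psi_\beta^{(q-1)}$ has nonzero jumps $J_j$, independent of $\beta$, at $z_j=(t_j-\beta)/\gamma_w$. With $n=p-q$, applying (3) $q$ times gives

$$\sqrt{p!/n!}\;\mu_p(\psi_\beta)=\sum_jJ_j\gamma(z_j)h_n(z_j)+\mu_n(\psi_\beta^{(q)}).$$

The classical Hermite asymptotics (Szegő, 1975, §8.22) state that, for a constant $A_0>0$ and uniformly on compact sets,

$$\gamma(z)h_n(z)=A_0n^{-1/4}\Big(e^{-z^2/4}\cos\big(z\sqrt{n+1/2}-n\pi/2\big)+o(1)\Big).$$

One more application of (3) shows that $\mu_n(\psi_\beta^{(q)})=O(n^{-1/2})$, locally uniformly in $\beta$. The same calculation with $\gamma_w$ replaced by $1$ and $\beta=0$ proves the first claim.

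For the second claim, condition on the bias in (2). The coefficient of $\rho^p$ in $\dot\Sigma^{(2)}$ is then $\sigma_w^2\,\mathbb E\,\mu_p(\psi_\beta)^2$, where $\beta\sim\mathcal N(0,\gamma_b^2)$.

Let $t_*$ be the largest $t_j$. On a fixed unit interval of sufficiently large $\beta$,

$$\sum_{j\ne*}|J_j|e^{-z_j^2/4}\le\tfrac14|J_*|e^{-z_*^2/4}.$$

For large $n$, the cosine at $z_*$ has modulus at least $1/2$ on at least half of this interval. There $\mu_p(\psi_\beta)^2\gtrsim p^{-q-1/2}$. The density of $\beta$ is bounded below on the interval, so the claim follows. ∎

*Lower bound.* Lemma C.1 and Theorem 3.1 give

$$\dot\Sigma^{(2)}_S\succeq C^{-1}(\operatorname{ddim}S)^{-s}\operatorname{diag}(\delta_i^{2s}).$$

The other factors of the term $h=1$ in (4) are positive semidefinite with constant positive diagonal. By (1), the same bound holds for $\Theta_S$. Apply Lemma 4.1 with $\omega(r)=r^{2s}$.

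*Upper bound.* This part uses only that $\phi$ has order at least $q$, and allows $\gamma_b=0$. Write $\Theta=\sum_pc_p\rho^p$. We first show that

$$\sum_{p\ge P}c_p\lesssim P^{-s}. \tag{10}$$

After normalization, each series in (4) is the generating function of a random nonnegative integer. Sums, products and compositions of series correspond to mixtures, independent sums and random sums.

By (3) and Lemma C.1, $\mu_p(\phi)^2\lesssim p^{-2-s}$, and so $\sum_pp^q\mu_p(\phi)^2<\infty$. For i.i.d. nonnegative $Y_i$, Minkowski's inequality gives $\mathbb E(Y_1+\dots+Y_n)^q\le n^q\,\mathbb EY_1^q$. By induction, the variable of each $\Sigma^{(l)}$ has a finite $q$th moment.

The variable of $\dot\Sigma^{(l+1)}$ is a sum of $M$ copies of that of $\Sigma^{(l)}$, where $\mathbb P(M=p)\lesssim p^{-1-s}$. By Markov's inequality conditionally on $M$, its tail at $P$ is at most

$$\mathbb E\min\{1,C(M/P)^q\}\lesssim P^{-s}.$$

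Finite mixtures and independent sums preserve this bound, which proves (10).

Now use the features $\Psi(x)=(\sqrt{c_p}\,x^{\otimes p})_p$. Fix a center $z$ and write $x=z\cos t+u\sin t$, where $u\perp z$ is a unit vector and $0\le t\le\frac\pi2\|x-z\|$. The curve $F_p(t)=(z\cos t+u\sin t)^{\otimes p}$ satisfies

$$\langle F_p(t),F_p(t')\rangle=\cos^p(t-t').$$

Hence $\|F_p^{(j)}(t)\|^2$ is the $2j$th moment of a sum of $p$ independent random signs, which is $O(p^j)$. The squared error of its Taylor polynomial of degree $q-1$ at $0$ is therefore at most

$$C\min\{(pt^2)^q,(pt^2)^{q-1}\}.$$

Here we use Taylor's theorem when $pt^2\le1$, and bound each term separately otherwise. Multiply by $c_p$ and sum over dyadic ranges of $p$. By (10) and $q-1<s<q$, the total is at most $Ct^{2s}$.

For $j<q$, the vector $(\sqrt{c_p}\,F_p^{(j)}(0))_p$ lies in the feature space by (10). Each of its coordinates is a polynomial of degree at most $j$ in $u\in z^\perp$. As $u$ and $j<q$ vary, these vectors thus span a space of dimension at most

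$$\sum_{j<q}\binom{d-1+j}j=N.$$

Taking the sum of these spaces over $k$ centers in (5) gives $T_{Nk}\le CQ_k^{(2s)}$. ∎

### C.3 Proof of Theorem 4.5

We use the inequalities

$$\frac{1-\rho}2\le1-\kappa_1(\rho)\le1-\rho,\qquad1-\kappa_0(\rho)\le\sqrt{\frac{1-\rho}2}.$$

By induction over the operations, each pair with receptive field $R$ consists of positive semidefinite kernels with the following properties:

- $\Sigma(x,x)=1$ and $\Sigma\ge-1+\min\{1,2\gamma_b^2\}$;
- $1-\Sigma(x,y)\asymp\|x_R-y_R\|^2$;
- $\Theta(x,x)$ is a constant at least one, and $\Theta(x,x)-\Theta(x,y)\lesssim\|x_R-y_R\|$.

Expand the outermost convex combinations. The NTK becomes a positive combination of constants, input kernels and outputs of ReLU layers. Assign each term to a maximal field containing its own, so that $\Theta=\sum_w\Theta_w$ with $\Theta_w$ depending only on $R_w$.

Every ReLU layer is one of these terms or feeds into one. So $\Theta_w$ contains the output of a ReLU layer whose input pair $(\Sigma',\Theta')$ has field exactly $R_w$. By Corollary 3.2, (7) and (1), finite subsets $S$ of the support of $\nu_w$ satisfy

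$$(\Theta_w)_S\succeq C^{-1}\kappa_0(\Sigma'_S)\odot\Theta'_S\succeq\frac{\operatorname{diag}(\delta_i)}{C\sqrt{\operatorname{ddim}S}}.$$

Lemma 4.1 and the third property above now give

$$\frac{Q^{(1)}_k(\nu_w)}{C\sqrt{\min\{\log_22k,\,m_w\}}}\le T_k(\Theta_w)\le CQ_k^{(1)}(\nu_w).$$

The sum of the $k$ largest eigenvalues is subadditive and the trace is additive, so $T_k(\Theta)\ge\sum_wT_k(\Theta_w)$. Taking direct sums of feature spaces and subspaces in (5) gives $T_{Wk}(\Theta)\le\sum_wT_k(\Theta_w)$. ∎

### C.4 Proof of Proposition 4.6

*Part 1.* Write $K^{(L)}=\sum_pc_p\rho^p$. The term $h=1$ of (4) shows that $c_1>0$.

Let $X$ consist of $2k$ orthonormal vectors. Let $X'$ consist of $2k$ unit vectors in dimension $d=\lceil C\epsilon^{-2}\log2k\rceil$ with pairwise inner products in $[-\epsilon,\epsilon]$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. The two sets are $\epsilon$-similar. All their distances are at least one, so $Q_k(\cdot\,;\omega_L)=1/2$ for both.

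On $X$, all eigenvalues of $K^{(L)}_X/(2k)$ but the first equal $(1-c_0)/(2k)$. This gives the claims for $X$.

For $X'$, Lemma 3.3 at $\rho=1-1/P$ gives

$$(1-e^{-1})\sum_{p>P}c_p\le L\sqrt{2/P}.$$

The features of degree at most $P$ span at most $\binom{d+P}P\le(e+ed/P)^P$ dimensions. This is at most $k$ for $P=\lfloor\theta\log k\rfloor$, if $\theta=\theta(\epsilon)>0$ is small enough. So $T_k(X')\lesssim1/\sqrt{\log k}$, and Theorem 4.2 gives the reverse inequality.

Finally, let $G'$ be the Gram matrix of $X'$. Then $G'/(2k)$ has trace one, rank at most $d$, and norm at most $\epsilon+1/(2k)\le3/4$. Its second eigenvalue is therefore at least $1/(4d)$, and $\lambda_2(X')\ge c_1/(4d)$.

*Part 2.* Let $X$ consist of $2k$ equally spaced points $x_i$ on the unit circle. The upper bound of Appendix C.2, with $q=d=2$, gives $T_{3j}\lesssim Q_j^{(3)}\lesssim j^{-3}$. Hence $T_k(X)\lesssim k^{-3}$.

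Let $x_i'=\sqrt{1-t^2}\,x_i+te_i$, where $t=\epsilon/k$ and the $e_i$ are orthonormal and orthogonal to the circle. Then

$$\|x_i'-x_j'\|^2=(1-t^2)\|x_i-x_j\|^2+2t^2\qquad(i\neq j).$$

Since $\|x_i-x_j\|\ge2/k$, the sets are $\epsilon$-similar. The new Gram matrix dominates $t^2I$, and by (1) so does each of its positive entrywise powers. Writing $\Theta=\sum_p c_p\rho^p$, we get $T_k(X')\ge\frac{t^2}2\sum_{p\ge1}c_p\gtrsim k^{-2}$. ∎

### C.5 Proof of Corollary 4.7

We have $m\le Cd$, and $r/2\le\omega_L(r)\le Lr$ on $[0,2]$. So in either setting $T_{Nk}\lesssim Q_k^{(a)}\lesssim T_k$, with constants independent of $k$. By monotonicity,

$$k\lambda_{2k}\le T_k,\qquad k'\lambda_{k+1}\ge T_k-T_{k'}\quad(k'>k). \tag{11}$$

For $b>0$, the statements $Q_k^{(a)}=O(k^{-b})$, $T_k=O(k^{-b})$ and $\lambda_k=O(k^{-1-b})$ are therefore equivalent. This proves part 1. The same equivalences hold with $\asymp$, by taking $k'$ to be a large constant multiple of $k$ in (11). This proves part 2.

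The upper bound in part 3 follows from (11). For the lower bound, choose a set $S$ of at most $k$ centers with cost at most $2Q$, and fix an integer $t\geq1$. For each center and each $0\le j\le\lceil\log_2(2/Q)\rceil$, cover the part of $X$ within distance $2^jQ$ by at most $2^{m(t+1)}$ subsets of diameter at most $2^{j-t}Q$. Choose a point in each subset. This gives at most

$$k'=\big\lceil 2^{m(t+1)}k\log_2(8/Q)\big\rceil$$

points, and every $x\in X$ is within $2^{-t}\max\{Q,2\operatorname{dist}(x,S)\}$ of one of them. Hence $Q_{k'}^{(1)}\le5\cdot2^{-t}Q$.

For $t$ large enough in terms of the network and $m$, it follows that $T_{k'}\le T_k/2$. Now apply (11). ∎

### C.6 Proof of Corollary 4.8

*Part 1.* The posterior variance is the squared distance from $\Psi(x)$ to the span of the $\Psi(x_i)$. The upper bound is (6).

If $r>0$, let $S$ consist of $x$ and the distinct training points, so $2\le|S|\le2n$. Then $v_n(x)$ is the minimum of $w^\top K^{(L)}_Sw$ over vectors whose entry at $x$ is one. Lemma 3.3 gives the lower bound.

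*Part 2.* Put $H=\sum_j\lambda_j/(1+n\lambda_j)$. We recall the standard argument that $H\le\mathbb Ev_n(x)\le2H$ (Opper & Vivarelli, 1999; Mourtada & Rosasco, 2022).

With $A_n=\sum_{i\le n}\Psi(x_i)\otimes\Psi(x_i)$, we have

$$v_n(x)=\langle\Psi(x),(I+A_n)^{-1}\Psi(x)\rangle\le1.$$

Operator convexity of the inverse gives $\mathbb Ev_n(x)\ge H$. Setting $x_{n+1}=x$, the Sherman–Morrison formula, exchangeability and Jensen's inequality give

$$\frac12\,\mathbb Ev_n(x)\le\mathbb E\frac{v_n(x)}{1+v_n(x)}=\frac{\mathbb E\operatorname{Tr}\big[A_{n+1}(I+A_{n+1})^{-1}\big]}{n+1}\le H.$$

Next, $H'/2\le H\le H'$, where

$$H'=\sum_j\min\{\lambda_j,1/n\}=\min_{0\le k\le n}\Big(\frac kn+T_k\Big).$$

Indices $k>n$ do not affect the minimum, because $T_0=1$. Theorem 4.2 gives $H'\le2F_n$. It also bounds every term with $1\le k\le n$ below by $F_n/(C\sqrt{\Lambda_n})$. The term $k=0$ equals $1\ge F_n/2$. ∎
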